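\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{An Implicit Speed Coordination Law for Unicycles is PPAD-Hard to Evaluate above Unit Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Panagou's vector field method for multiple unicycles, the speed of each robot is a max--min expression in the simultaneous speeds of the neighbors ahead of it. The control law is thus a system of equations, and this paper asks whether the robots can solve it. We give a necessary and sufficient condition for solvability. For all values of the design parameters, there are open sets of three-robot configurations with no solution and of four-robot configurations with several. The main result is a threshold in the bound $\Gamma$ on the gains that couple the speeds. Let the speeds be capped at their nominal values, so that a solution always exists. If $\Gamma\le1$, the equations can be met to any fixed tolerance in a number of communication rounds independent of the number $N$ of robots. If $1<\Gamma\le2$, this remains true for the tolerance $2(\Gamma-1)$. In contrast, meeting the tolerance $\kappa(\Gamma-1)$ is PPAD-complete and may take $N-2$ rounds, where $\kappa>0$ depends only on the design parameters. The hard configurations have equal nominal speeds and at most three neighbors per robot. The cap is inactive on them, so the lower bounds apply to the original law. These are worst-case statements about a single instant. We also give two modifications of the law that always have a unique solution.
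\end{abstract}

\section{Introduction}

Coordinating many robots in a shared workspace is a basic problem of robotics, and complete solutions are expensive. Planning for independent objects is PSPACE-hard \cite{HSS}, and even scheduling vehicles on fixed crossing lanes is NP-complete \cite{DM}. Much of the literature therefore turns to feedback laws, whose appeal is that the command at a given state is cheap to obtain. A recurring simplification, in the spirit of the path--velocity decomposition \cite{KZ}, is to fix the direction of motion first and to negotiate only the speed.

Such laws account for the motion of the neighbors in different ways. Reciprocal velocity obstacles compute new velocities from the observed ones \cite{ORCA}. Safety barrier certificates solve a convex program \cite{WAE}. Panagou \cite{P14} takes the headings from a blend of dipolar and repelling vector fields, and adjusts the speed of each robot to the communicated speeds of those ahead of it. Laws of the same max--min form appear in the later work \cite{P17,GHP}. In a kinematic model the speeds are inputs rather than states, so this choice closes an algebraic loop through the team. The analysis in \cite{P14} treats the resulting speeds as given. We are not aware of an earlier study of their existence, uniqueness or computation.

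Implicit network equations are better understood in other fields. Discounted games lead to max--min equations that are contractions \cite{ZP}. Without contraction, finding a fixed point is often complete for the class PPAD \cite{Pap}, as is the case for Nash equilibria \cite{DGP}. The closest results to ours concern clearing payments in financial networks \cite{SSB} and public goods in directed networks \cite{PP}. There the network may be chosen freely, and a node may add its inputs. Robots offer neither freedom. Their network and its coefficients are dictated by planar geometry, and a robot responds only to its most restrictive neighbor.

\subsection{Overview}
The speed law of \cite[Sec.~V-A]{P14} has the form
\begin{equation}\label{law}
u_i=\max\Big\{0,\ \min_{j\in\mathcal A_i}\big[(1-w_{ij})c_i+g_{ij}u_j\big]\Big\}.
\end{equation}
Here $c_i$ is the nominal speed of robot $i$, $\mathcal A_i$ is the set of neighbors ahead of it, and $w_{ij}$ is a weight that vanishes at the edge of the communication range. The \emph{gain} $g_{ij}$ is negative when the two robots head toward each other. It can be arbitrarily large in magnitude when $j$ is almost abeam of $i$.

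We first determine when \eqref{law} is solvable. We then show that a robot with two neighbors almost abeam can act as an analog NOR gate, with negligible effect on those neighbors. Any gain above one allows such gates to restore signals, and a formation can then encode an arbitrary circuit with feedback.

\subsection{Contributions and Organization}
Relative to the analysis in \cite{P14}, the paper provides:
\begin{enumerate}
\item[(i)] an exact criterion for the solvability of \eqref{law} (Theorem~\ref{exist}), and open sets of configurations where existence or uniqueness fails (Theorem~\ref{small}).
\end{enumerate}
The hardness results of \cite{HSS,DM} concern entire motions. For a single evaluation of the feedback law, with the speeds capped at their nominal values, we prove that:
\begin{enumerate}
\item[(ii)] if all gains have magnitude at most one, any fixed tolerance is reached in a constant number of rounds (Theorem~\ref{easy});
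\item[(iii)] if their magnitude is at most $\Gamma\in(1,2]$, the best tolerance attainable in polynomial time has order exactly $\Gamma-1$, unless every problem in PPAD is solvable in polynomial time (Theorems~\ref{easy} and~\ref{hard});
\item[(iv)] in the same range, the best tolerance attainable in a number of rounds independent of the team size has the same order, with no complexity assumption (Theorems~\ref{easy} and~\ref{rounds}).
\end{enumerate}

\begin{remark}
The lower bounds concern this particular law, in the worst case. They do not say that avoiding collisions is hard, and Theorem~\ref{repair} gives two tractable variants.
\end{remark}

Section~\ref{prelim} recalls the notions of complexity that we use. Section~\ref{model} states the model and treats solvability. Section~\ref{threshold} proves the threshold, Section~\ref{design} presents the modified laws, and Section~\ref{concl} concludes.

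\section{Fixed points and their complexity}\label{prelim}

The class PPAD consists of the search problems that reduce in polynomial time to finding an approximate Brouwer fixed point \cite{Pap}. We use two published facts about it.

\begin{definition}
An instance of \textsc{Pure-Circuit} consists of variables and gates, each variable being the output of exactly one gate. Cycles are allowed. A solution assigns to every variable a value in $\{0,1,\bot\}$, subject to the following rules.
\begin{itemize}
\item A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
\item A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.
\end{itemize}
\end{definition}

\textbf{Hardness and membership:} Solving \textsc{Pure-Circuit} is PPAD-complete \cite{DFHM}. Finding an exact fixed point of a self-map of a box is in PPAD if the map is given by a circuit of additions, maxima, minima, rational constants and multiplications by rational constants \cite{EY}.

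\textbf{Communication rounds:} We use the deterministic synchronous model of \cite{Lin}. Initially a robot knows its own data and those of its neighbors. In each round it performs any computation and exchanges arbitrary messages with its neighbors. Its output after $k$ rounds therefore depends only on the robots within $k+1$ hops.

\section{Coordination via implicit speeds}\label{model}

\subsection{The speed law}
The design parameters are a minimum distance $d_m>0$, a communication radius $R>d_m$ and a factor $\varepsilon>0$, which we take to be common to all robots. The choice in \cite{P14} is $\varepsilon>1$; we allow every positive value.

A \emph{configuration} consists of positions $\bm r_i\in\mathbb R^2$, unit headings $\bm\eta_i$ and nominal speeds $c_i>0$, for $i=1,\dots,N$, such that $d_{ij}=\|\bm r_i-\bm r_j\|>d_m$ for $i\ne j$. Two robots are \emph{neighbors} if $d_{ij}\le R$. Let $\bm e_{ij}=(\bm r_j-\bm r_i)/d_{ij}$. Robot $i$ \emph{watches} the robots in
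\[
\mathcal A_i=\{j\ne i:\ d_{ij}\le R,\ \bm e_{ij}^T\bm\eta_i>0\}.
\]
For $j\in\mathcal A_i$, the coefficients of the law in \cite{P14} are
\begin{equation}\label{gain}
w_{ij}=\frac{R-d_{ij}}{R-d_m}\in[0,1),\qquad
g_{ij}=\varepsilon w_{ij}\,\frac{\bm e_{ij}^T\bm\eta_j}{\bm e_{ij}^T\bm\eta_i}.
\end{equation}
If two robots watch each other, both of their gains are negative and
\begin{equation}\label{recip}
g_{ij}g_{ji}=\varepsilon^2w_{ij}^2 .
\end{equation}

For $\bm u\ge\bm 0$, let $T_i(\bm u)$ be the right-hand side of \eqref{law}, with $T_i=c_i$ when $\mathcal A_i$ is empty. The law reads $\bm u=T(\bm u)$. Since $T_i$ can exceed $c_i$, we also consider the \emph{capped} law, given by $\bar T_i=\min\{c_i,T_i\}$. It always has a solution, by Brouwer's theorem. If all gains are negative, then $T=\bar T$.

\begin{definition}
A configuration is \emph{$\Gamma$-bounded} if $|g_{ij}|\le\Gamma$ whenever $j\in\mathcal A_i$. Let $\bar c=\max_ic_i$. A \emph{$\delta$-solution} is a vector $\bm u\in\prod_i[0,c_i]$ with $\|\bm u-\bar T(\bm u)\|_\infty\le\delta\bar c$.
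\end{definition}

Thus the tolerance $\delta$ measures the residual of the equations, and not the distance to an exact solution.

In \cite{P14} the nominal data come from goal poses. The nominal speed is $c_i=k_{ui}\tanh\|\bm r_i-\bm r_{gi}\|$, where $\bm r_{gi}$ is the goal position and $k_{ui}>0$. The heading $\bm\eta_i$ is the direction of
\begin{equation}\label{field}
\mathbf F_i=\Big(\prod_j\sigma_{ij}\Big)\big(2(\bm p_i^T\bm n_i)\bm n_i-\bm p_i\big)-\sum_j(1-\sigma_{ij})\bm e_{ij}.
\end{equation}
Here $j$ runs over the neighbors, $\bm p_i$ is the unit vector of the goal orientation, and $\bm n_i$ is the direction of $\bm r_i-\bm r_{gi}$. The weight $\sigma_{ij}\in[0,1]$ is a continuous function of $d_{ij}$ that equals $1$ for $d_{ij}\ge R$.\footnote{This is the convention used in the proof of \cite[Thm.~5]{P14}. The displayed definition of $\sigma_{ij}$ there has the values $0$ and $1$ interchanged.} The following lemma applies to all the examples that we construct.

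\begin{lemma}\label{goals}
Suppose that every robot has at most three neighbors, all at distances so close to $R$ that $\sigma_{ij}\ge0.9$. Fix any goal positions $\bm r_{gi}\ne\bm r_i$. Then any headings and nominal speeds are produced by suitable $\bm p_i$ and $k_{ui}$. With these held fixed, the headings and nominal speeds vary continuously under small changes of the positions.
\end{lemma}
\begin{IEEEproof}
The map $\bm p\mapsto2(\bm p^T\bm n_i)\bm n_i-\bm p$ is a reflection. As $\bm p_i$ varies, $\mathbf F_i$ therefore traces a circle of radius at least $0.9^3$ whose center has norm at most $0.3$. This circle surrounds the origin, so every direction is attained with $\mathbf F_i\ne\bm 0$. The constant $k_{ui}$ sets $c_i$. Continuity follows from \eqref{field}.
\end{IEEEproof}

\subsection{Existence and uniqueness}
A \emph{cycle} is a cyclic sequence of at least two distinct robots, each watching the next. Its \emph{loop gain} is the product of the gains along it. A nonempty set $U$ of robots is a \emph{runaway set} if:
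\begin{itemize}
\item every $i\in U$ has $\emptyset\ne\mathcal A_i\subset U$, and $g_{ij}>0$ for all $j\in\mathcal A_i$;
\item every cycle in $U$ has loop gain at least $1$.
\end{itemize}

\begin{theorem}\label{exist}
The equation $\bm u=T(\bm u)$ has a solution if and only if there is no runaway set. It has exactly one solution if all loop gains have magnitude less than $1$. In particular, this is so if $\varepsilon\le1$ and the neighbor graph is a forest.
\end{theorem}
\begin{IEEEproof}
Suppose that $\bm u$ is a solution and $U$ is a runaway set. For every $i\in U$, the index $j$ that attains the minimum in \eqref{law} lies in $U$ and satisfies $u_i>g_{ij}u_j\ge0$. Following these indices leads to a cycle in $U$. Multiplying the inequalities along it shows that its loop gain is less than $1$, a contradiction.

Conversely, call a set $B$ of robots \emph{confined} if there are numbers $b_i>0$, $i\in B$, with the following property: whenever $\bm u\ge\bm 0$ and $u_i\le b_i$ for all $i\in B$, also $T_i(\bm u)\le b_i$ for all $i\in B$. The empty set is confined. Let $B$ be a maximal confined set and $U$ its complement. Each of the following would allow us to enlarge $B$, so we may exclude them in turn.
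\begin{itemize}
\item Some $i\in U$ watches nobody or has a nonpositive gain. Take $b_i=c_i$.
\item Some $i\in U$ watches some $j\in B$. Take $b_i=c_i+g_{ij}b_j$.
\item Some cycle in $U$ has loop gain less than $1$. Its gains are positive, so the linear equations $b_i=c_i+g_{ij}b_j$ along it have a positive solution.
\end{itemize}
Hence $U$ is empty or a runaway set. If it is empty, $T$ maps $\prod_i[0,b_i]$ to itself, and Brouwer's theorem gives a solution.

Now let $\bm u\ne\bm v$ be two solutions. Whenever $u_i\ne v_i$, some $j\in\mathcal A_i$ satisfies $|u_i-v_i|\le|g_{ij}|\,|u_j-v_j|$. Following such indices gives a cycle whose loop gain has magnitude at least $1$. A runaway set also contains such a cycle, which proves the second claim. In a forest every cycle has two robots, and \eqref{recip} proves the third.
\end{IEEEproof}

\subsection{Teams of three and four robots}
For $\varepsilon\le1$, Theorem~\ref{exist} shows that an analysis of two robots reveals no difficulty. Slightly larger teams behave differently.

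\begin{theorem}\label{small}
For all design parameters and every $\Gamma>1$, there are nonempty open sets of $\Gamma$-bounded configurations:
\begin{enumerate}
\item[(i)] of three robots, for which $\bm u=T(\bm u)$ has no solution;
\item[(ii)] of four robots, for which $T=\bar T$ and there are at least two solutions.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Place robots with $c_i=1$ counterclockwise at the vertices of a regular polygon, with side slightly less than $R$. The common weight $w$ of the sides then satisfies $0<\varepsilon w<1$.

(i) On the triangle, obtain $\bm\eta_i$ by turning $\bm e_{i,i+1}$ clockwise through $\pi/2-t$, where $0<t<\pi/3$. Each robot watches only its successor, with gain $\varepsilon w\cos(\pi/6+t)/\sin t$. Choose $t$ so that this lies in $(1,\Gamma)$. The team is then a runaway set, and it remains one under small perturbations.

(ii) On the square, obtain $\bm\eta_i$ by turning $\bm e_{i,i+1}$ counterclockwise through $\pi/2-t$, where $0<t<\pi/2$. Opposite robots are not neighbors. Each robot watches its successor with gain $-\varepsilon w\cot t$ and its predecessor with gain $-\varepsilon w\tan t$. Choose $t$ so that $\varepsilon w\cot t\in(1,\Gamma)$; then $\varepsilon w\tan t<1$. Give two opposite robots the speed $0$, and the other two the speeds $T_i(\bm 0)=1-w$. For the stopped robots the minimum in \eqref{law} is strictly negative, so this is a solution. Either pair may be stopped, and both constructions survive small perturbations.
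\end{IEEEproof}

\begin{remark}
By Lemma~\ref{goals}, case (i) occurs on an open set of initial positions with fixed goals. The law has no value there, so the almost global convergence asserted in \cite[Thm.~5]{P14} needs an additional hypothesis. Using the speeds of the previous round need not solve the equations either. On the square, the iteration $\bm u\leftarrow T(\bm u)$ started from rest alternates between $\bm 0$ and $(1-w)(1,1,1,1)$.
\end{remark}

\section{A threshold at unit gain}\label{threshold}

\subsection{Approximation by local iteration}

\begin{theorem}\label{easy}
Let $\Gamma\ge1$ and $0<\delta\le1$. In every $\Gamma$-bounded configuration, the robots can compute a $(\Gamma-1+\delta)$-solution in $\lceil(2/\delta)\ln(2/\delta)\rceil$ rounds.
\end{theorem}
\begin{IEEEproof}
We use the standard device of discounting. Put $\theta=(1-\delta/2)/\Gamma$, $\bm u^0=\bm 0$ and $\bm u^{k+1}=\theta\bar T(\bm u^k)$. Each step takes one round. The map $\bar T$ is $\Gamma$-Lipschitz in the maximum norm, so for the stated number $k$ of rounds
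\[
\|\bm u^k-\bm u^{k+1}\|_\infty\le(1-\delta/2)^k\bar c\le\delta\bar c/2 .
\]
Moreover, $\|\bm u^{k+1}-\bar T(\bm u^k)\|_\infty\le(1-\theta)\bar c\le(\Gamma-1+\delta/2)\bar c$. Adding the two bounds proves the claim.
\end{IEEEproof}

The rest of this section shows that a loss of order $\Gamma-1$ cannot be avoided.

\subsection{Crossing two signals without addition}
Write $[t]=\max\{0,\min\{1,t\}\}$. A \emph{ramp} is a nonconstant map of $[0,1]$ of the form $x\mapsto[ax+b]$. A \emph{planar circuit} is an acyclic circuit of ramps, binary minima, binary maxima and binary fan-outs, drawn in a square without crossings and with its terminals on the boundary.

The classical planar crossover consists of three exclusive-or gates; see \cite{McC}. We adapt it, replacing each of these gates by an approximate average built from minima and maxima.

\begin{lemma}\label{cross}
There is a planar circuit with inputs $x,y$ and outputs $x',y'$, in the cyclic order $x,y,x',y'$, such that $|x'-x|\le0.1$ and $|y'-y|\le0.1$ for all $x,y\in[0,1]$.
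\end{lemma}
\begin{IEEEproof}
Let $M=30$ and $z_M=(x+1)/2$. For $k=M-1,\dots,0$, define
\[
z_k=\max\Big\{\frac{x+k/M}{2},\ \min\big\{[My-k],\,z_{k+1}\big\}\Big\}.
\]
This circuit is a ladder. The signal $x$ runs up the left side, $y$ runs up the right side, and the $z_k$ run up the middle. Every minimum or maximum takes one argument from below and one from a side, so there are no crossings.

Suppose that $\ell\le My\le\ell+1$, with $\ell\in\{0,\dots,M-1\}$. Then $z_{\ell+1}=(x+(\ell+1)/M)/2$, and $z_\ell$ lies between this number and $(x+\ell/M)/2$. For $k<\ell$ we have $[My-k]=1$, and hence $z_k=z_{k+1}$. The output $A(x,y)=z_0$ therefore satisfies
\[
\Big|A(x,y)-\frac{x+y}{2}\Big|\le\frac1{2M}.
\]

Compute $z=A(x,y)$ with one ladder, and lead copies of $x$ and $y$ past its left and right sides. Above it, place two more ladders side by side, giving
\[
y'=\big[4A(1-x/2,\,z)-2\big],\qquad x'=\big[4A(z,\,1-y/2)-2\big]
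\]
on the left and on the right, respectively. Exact averages would give $y'=y$ and $x'=x$. The error is at most $4\big(\frac1{2M}+\frac1{4M}\big)=0.1$.
\end{IEEEproof}

\subsection{Grid networks}
For $G>0$, let $S_G(x)=\min\{1,Gx\}$.

\begin{definition}
A \emph{grid network} is a finite directed graph, without isolated vertices, whose arcs are distinct unit segments of $\mathbb Z^2$. Each arc $p\to q$ has a label $\phi_{pq}$ of the form $S_G$ or $1-S_G$. Each vertex has at most one incoming and at most one outgoing arc, except for T-shaped junctions of two kinds:
\begin{itemize}
\item at a \emph{merge}, both arms are incoming and labeled $S_1$, and the stem is outgoing;
\item at a \emph{fork}, one arm is incoming, while the other arm and the stem are outgoing.
\end{itemize}
A \emph{$\delta$-state} assigns to each vertex $q$ a value $x_q\in[0,1]$ with $|x_q-\min_{p\to q}\phi_{pq}(x_p)|\le\delta$. An empty minimum is $1$.
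\end{definition}

\begin{lemma}\label{grid}
There are a finite set $\mathcal G\subset(0,\infty)$ and a constant $\delta_0\in(0,0.05]$ such that finding a $\delta_0$-state of a grid network with all $G\in\mathcal G$ is PPAD-hard.
\end{lemma}
\begin{IEEEproof}
Let $C=1-S_1$. The ramp that rises from the value $y_0$ at $a$ to the value $y_1$ at $b$, where $0\le a<b\le1$, and is constant on either side, equals
\[
S_{y_1}\circ C\circ S_{1-y_0/y_1}\circ S_{b/(b-a)}\circ C\circ S_{1/b}.
\]
Decreasing ramps are obtained by composing with $C$, and $\max\{x,y\}=C(\min\{Cx,Cy\})$. Every planar circuit can therefore be written with labels, minima and fan-outs. Bend its edges near each junction into the required T shape, replace them by disjoint paths in a fine grid, and give all additional arcs the identity label $S_1$. We obtain a \emph{tile}: an acyclic grid network in a square, which meets the boundary only at its terminals, placed at midpoints of sides.

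Let $\rho(x)=[3x-1]$. We fix tiles of a common size for the following maps, with all needed placements of the terminals:
\begin{align*}
\text{wire:}&\quad x\mapsto\rho(x),\\
\text{copy:}&\quad x\mapsto(\rho(x),\rho(x)),\\
\text{crossing:}&\quad (x,y)\mapsto(\rho(x'),\rho(y')),\\
\text{NOR:}&\quad (x,y)\mapsto\rho(1-\max\{x,y\}),\\
\text{PURIFY:}&\quad x\mapsto([5x-1],[5x-3]).
\end{align*}
Here $x',y'$ are as in Lemma~\ref{cross}. This finite collection determines $\mathcal G$. The tiles are acyclic and their labels are Lipschitz. Hence there is $\delta_0\le0.05$ such that, in every $\delta_0$-state, the outputs of each tile are within $0.05$ of the listed map applied to its inputs.

Read a terminal value as $0$ if it is at most $0.1$, as $1$ if it is at least $0.9$, and as $\bot$ otherwise. The first three tiles then transmit the readings $0$ and $1$. The crossing does so for each signal whatever the value of the other. The last two tiles obey the rules of their gates. For PURIFY, note that the first component equals $1$ when $x\ge0.4$ and the second equals $0$ when $x\le0.6$.

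Given an instance of \textsc{Pure-Circuit}, place its gate tiles along a row. Give each gate terminal its own vertical track and each variable its own horizontal track, and make the connections with the first three tiles. This takes polynomial time. From a $\delta_0$-state, assign to each variable the reading at the terminal where its gate produces it. A reading $0$ or $1$ reaches every gate that uses the variable, so the assignment is a solution.
\end{IEEEproof}

\subsection{Placing the robots}

\begin{lemma}\label{place}
For all design parameters there is $\kappa>0$ with the following property. Fix $\Gamma\in(1,2]$. Every grid network with all $G\in\mathcal G$ can be converted in polynomial time into a $\Gamma$-bounded configuration with rational data, in which each vertex is represented by a robot, such that:
\begin{enumerate}
\item[(i)] all nominal speeds are $1$, all gains are negative, and the hypothesis of Lemma~\ref{goals} holds;
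\item[(ii)] in every $\kappa(\Gamma-1)$-solution, the speeds of the vertex robots form a $\delta_0$-state.
\end{enumerate}
These properties persist when the positions and headings are perturbed by less than a positive constant that does not depend on the network.
\end{lemma}
\begin{IEEEproof}
Let $\gamma=\Gamma-1$, $\mu=R/(R-d_m)$ and $\bar G=\max(\mathcal G\cup\{2\})$. Put
\[
K=\max\{200,\ 8\varepsilon^2\mu^2,\ 3\ln\bar G\},\qquad
m=\lceil K/\gamma\rceil,\qquad
\kappa=\frac{\delta_0}{12\bar GK},
\]
and $\delta=\kappa\gamma$. Define acute angles $\beta_1<\beta_2$ by $\cos\beta_k=1-k/(2m)$. Since $\sin\beta_2\le\sqrt{2/m}$, we have
\begin{equation}\label{choice}
\sin\beta_2\le0.1,\qquad \varepsilon\mu\sin\beta_2\le\tfrac12,\qquad \bar G^{1/m}\le e^{\gamma/3}<\Gamma .
\end{equation}

\emph{Step 1: chains.} Scale the grid by $2m$. Replace each arc by a directed chain of unit \emph{links}, whose angles with the arc are
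\begin{align*}
&\pm(\beta_1,-\beta_1,\dots,\beta_1,-\beta_1,0)&&\text{for a label }1-S_G,\\
&\pm(\beta_2,-\beta_2,0,\beta_2,-\beta_2,\dots,\beta_2,-\beta_2,0)&&\text{for a label }S_G.
\end{align*}
Each list has $2m$ nonzero entries, so the chains have $2m+1$ and $2m+2$ links. They span the arc because $2m\cos\beta_k+k=2m$. On the outgoing arm of a fork, choose the sign so that the first link leans toward the stem. The other signs are arbitrary.

Assign a robot $i$ to each endpoint $\bm q_i$ of a link. If a link runs from $j$ to $i$, call $j$ an \emph{input} of $i$ and $i$ an \emph{output} of $j$.

Each chain stays within $0.1$ of its arc, and each link advances along the arc by at least $0.99$. Unlinked robots are therefore at least $1.98$ apart if they belong to one arc or to adjacent collinear arcs. They are at least $0.89\sqrt2$ apart on adjacent perpendicular arcs, and at least $2m-0.2$ apart on disjoint arcs. All three bounds exceed $5/4$.

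Give each link $j\to i$ a target value $G_{ij}$. This is $G^{1/m}$ for the links numbered $1,3,\dots,2m-1$ in a chain with parameter $G$, and $1$ for all other links. We aim at the ideal rule
\begin{equation}\label{ideal}
u_i=\max\Big\{0,\ 1-\max_{j\to i}G_{ij}u_j\Big\},
\end{equation}
with $u_i=1$ if there is no input.

\emph{Step 2: limiting headings.} Every robot $i$ has a unit vector $\bm\nu_i$ that is perpendicular to its incoming links and satisfies
\[
b_{ik}:=(\bm q_k-\bm q_i)^T\bm\nu_i>0\quad\text{for each output }k.
\]
For a robot with one input and one output, this holds because consecutive links are never collinear. At a merge or a fork, take the direction of the stem. The incoming links there lie exactly along the arms, and the choice of sign in Step~1 takes care of the outgoing arm of a fork. A robot without input faces its output, and a robot without output takes either normal.

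If $j$ is an input of a merge $i$, then $G_{ij}=1$ and $b_{ji}=\sin\beta_2$, because the arc is labeled $S_1$.

\emph{Step 3: setting the gains.} Let $h>0$ be small, and put $s=\varepsilon\mu h\sin\beta_2$. By \eqref{choice}, $s\le h/2$. Set
\[
\bm r_i=R(1-h)(\bm q_i-s\bm\nu_i)\ \text{ at merges},\qquad
\bm r_i=R(1-h)\bm q_i\ \text{ elsewhere}.
\]
The constants in the terms $O(h)$ below may depend on $m$, but not on the network.

A link contains at most one merge, so its length is $R(1-h)(1+t)$ with $|t|\le s$. Consequently,
\[
w_{ij}=\mu\big(h-t(1-h)\big)\in[\mu h/2,\ 3\mu h/2].
\]
Unlinked robots are at least $R(1-h)(5/4-h)$ apart. For small $h$, the neighbors are thus exactly the linked robots, their distances exceed $d_m$, and the hypothesis of Lemma~\ref{goals} holds.

If robot $i$ has a single input $j$, let $\bm\eta_i$ be the unit vector nearest to $\bm\nu_i$ that satisfies
\begin{equation}\label{tilt}
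\bm e_{ij}^T\bm\eta_i=\varepsilon w_{ij}b_{ji}/G_{ij}.
\end{equation}
For all other robots let $\bm\eta_i=\bm\nu_i$. In every case $\bm\eta_i=\bm\nu_i+O(h)$. At a merge $i$ with input $j$, we have $\bm e_{ij}^T\bm\eta_i=s/\sqrt{1+s^2}$ and $t=\sqrt{1+s^2}-1=O(h^2)$. Hence \eqref{tilt} holds there too, up to a factor $1+O(h)$.

For each link $j\to i$ we also have $\bm e_{ji}^T\bm\eta_j=b_{ji}+O(h)>0$. Linked robots therefore watch each other, and all gains are negative. By \eqref{gain}, \eqref{tilt} and \eqref{recip},
\[
g_{ij}=-G_{ij}+O(h),\qquad g_{ji}=O(h^2).
\]
By \eqref{choice}, all gains have magnitude less than $\Gamma$ for small $h$. On $[0,1]^N$, the affine term of $T_i$ that belongs to an input $j$ is $1-G_{ij}u_j+O(h)$. The term that belongs to an output is $1+O(h)$. Fix $h$ so that all these errors are at most $\delta/2$ and $R(1-h)$ is rational.

Up to translation, only finitely many arrangements of a robot and its neighbors occur, over all networks. Hence perturbations of the positions and headings below some fixed size preserve the neighbors, the watch sets and the strict bounds on the gains, and keep the errors below $\delta$. Each position is a point of $2mR(1-h)\mathbb Z^2$ plus one of finitely many offsets, and there are finitely many headings. We replace these, once and for all, by nearby rational vectors and rational unit vectors. The conversion then takes polynomial time, and (i) holds.

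\emph{Step 4: errors.} Under \eqref{ideal}, each of the first $m$ pairs of links in a chain applies $S_{G^{1/m}}$. Together they apply $S_G$. The remaining one or two links give $1-S_G$ or $S_G$, respectively. A merge takes the minimum of the values delivered by its two chains. Thus \eqref{ideal} reproduces the equations of the network.

In a $\delta$-solution, every robot obeys \eqref{ideal} up to an error $2\delta$. The composite map along any portion of a chain has Lipschitz constant at most $\bar G$. Since $2m+2\le6K/\gamma$, the error in the equation of a vertex is at most
\[
2\delta\,\bar G\,(2m+2)\le12\bar GK\kappa=\delta_0 .
\]
This proves (ii).
\end{IEEEproof}

\subsection{Lower bounds on computation and communication}

\begin{theorem}\label{hard}
Fix rational design parameters and a rational $\Gamma\in(1,2]$, and let $\kappa$ be as in Lemma~\ref{place}. Finding a $\kappa(\Gamma-1)$-solution of a $\Gamma$-bounded configuration with rational data is PPAD-complete. It remains PPAD-hard when all nominal speeds are equal, every robot has at most three neighbors, the headings are those of the fields \eqref{field} for suitable goals, and $T=\bar T$.
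\end{theorem}
\begin{IEEEproof}
Hardness, with the stated restrictions, follows from Lemmas~\ref{grid}, \ref{place} and~\ref{goals}. For membership, note that the sets $\mathcal A_i$ are determined by rational inequalities. Round the coefficients in \eqref{law} to rational numbers, so that $\bar T$ changes by at most $\kappa(\Gamma-1)\bar c$ on $\prod_i[0,c_i]$. An exact fixed point of the rounded map is a solution of the required accuracy, and finding one is in PPAD by \cite{EY}.
\end{IEEEproof}

\begin{theorem}\label{rounds}
Fix any design parameters and $\Gamma\in(1,2]$. For infinitely many $N$, every distributed algorithm that finds a $\kappa(\Gamma-1)$-solution in all $\Gamma$-bounded configurations of $N$ robots needs at least $N-2$ rounds in the worst case.
\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{place} to one arc labeled $S_1$, followed by a row of wire tiles. The neighbor graph is a path of $N$ robots. The first vertex has no input, so the first tile receives a value of at least $1-2\delta_0\ge0.9$. In every $\kappa(\Gamma-1)$-solution, the last robot therefore has speed at least $0.9$.

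Now move the first robot out of everybody's range, keeping all other data. The second robot watches only its output, so its ideal speed is $1$. An odd number of links, all with target value $1$, lead from it to the first tile. By the estimate in Step~4, that tile receives a value of at most $\delta_0$. The last robot therefore has speed at most $0.1$.

The two configurations agree within $N-2$ hops of the last robot, which cannot distinguish them in fewer than $N-2$ rounds.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{easy} with $\delta=\Gamma-1$ reaches the tolerance $2(\Gamma-1)$, so the tolerance in both lower bounds is tight up to the factor $2/\kappa$. We have not tried to optimize $\kappa$. The lower bounds hold for every $\varepsilon>0$, and hence no reduction of the coupling factor to a smaller positive value removes them.
\end{remark}

\section{Extension to well-posed speed laws}\label{design}

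The construction uses gains that are negative and larger than one in magnitude. Bounding the gains below one, or discarding the negative ones, makes the capped law well posed.

\begin{theorem}\label{repair}
In the capped law, replace every gain $g_{ij}$ either
\begin{enumerate}
\item[(a)] by its projection onto $[-\Gamma,\Gamma]$, for a fixed $\Gamma\in(0,1)$, or
\item[(b)] by $\max\{0,g_{ij}\}$.
\end{enumerate}
Then every configuration has exactly one solution. In case (a), $k$ rounds of iteration approximate it within $\Gamma^k\bar c$. In case (b), it is the optimizer of a linear program. If moreover $\varepsilon\le1$ and the robots move with the velocities $u_i\bm\eta_i$, then in both cases all neighbors satisfy
\begin{equation}\label{safe}
\dot d_{ij}\ge-\frac{2\bar c}{R-d_m}\,(d_{ij}-d_m).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $H$ be the modified map. In case (a) it is a contraction of $\prod_i[0,c_i]$ with factor $\Gamma$.

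In case (b), $H$ is nondecreasing and concave, and all components of $H(\bm 0)$ are positive. We use the scaling argument familiar from power control \cite{Yates}. Let $\bm u,\bm v$ be solutions, and suppose that $t=\min_iu_i/v_i<1$. Then
\[
\bm u=H(\bm u)\ge H(t\bm v)\ge t\bm v+(1-t)H(\bm 0),
\]
which contradicts the choice of $t$. Hence $\bm u\ge\bm v$, and by symmetry $\bm u=\bm v$. The constraints $\bm 0\le\bm u\le H(\bm u)$ amount to finitely many linear inequalities. A maximizer of $\sum_iu_i$ under them is a solution, since any $u_i<H_i(\bm u)$ could be increased.

For \eqref{safe}, put $a_i=\bm e_{ij}^T\bm\eta_i$ and $a_j=\bm e_{ji}^T\bm\eta_j$, so that $-\dot d_{ij}=a_iu_i+a_ju_j$. In both cases the modified gain is at most $\max\{0,g_{ij}\}$. If $a_i,a_j>0$, both speeds are therefore at most $(1-w_{ij})\bar c$. If $a_i>0\ge a_j$, then
\[
a_iu_i\le(1-w_{ij})\bar c+\varepsilon w_{ij}|a_j|u_j\le(1-w_{ij})\bar c-a_ju_j .
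\]
The case $a_j>0\ge a_i$ is symmetric, and if $a_i,a_j\le0$ then $\dot d_{ij}\ge0$. Since $1-w_{ij}=(d_{ij}-d_m)/(R-d_m)$, the claim follows.
\end{IEEEproof}

\begin{remark}
When the nominal speeds are bounded, \eqref{safe} keeps all distances above $d_m$ along any absolutely continuous motion with these velocities. This presumes exact speeds and perfect tracking of the reference headings. Convergence to the goals is not addressed here. The level $\Gamma$ in (a) cannot be raised above $1$, because such a projection leaves the configurations of Theorem~\ref{small}(ii) and Theorem~\ref{hard} unaffected.
\end{remark}

\section{Conclusions}\label{concl}

The speed law of \cite{P14} is solvable exactly when there is no runaway set. Capping the speeds guarantees a solution, but it does not make one easy to find. With gains of magnitude at most one, a local iteration meets any fixed tolerance. With any larger bound, a sufficiently small fixed tolerance is PPAD-complete and may require information to cross the entire team. The hard configurations are robust to small perturbations, although they rely on neighbors that are almost abeam. It remains open how often closed-loop trajectories pass through such configurations, and under what conditions the modified laws bring all robots to their goals.

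\end{document}
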